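# The perimeter law of single-shot quantum classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum classifier is single-shot if one run almost always returns its majority label. Recio-Armengol, Eisert and Meyer showed that this requires a minimal number of data-encoding layers, but their requirement stays bounded as the error tends to zero. We determine the exact trade-off in the limit of many layers. We assume data with a continuous positive density on a cube of fixed dimension, and allow arbitrary data-independent gates. If the majority labels of $L$-layer classifiers converge to a decision rule $h$, their average single-shot error is asymptotically at least $\kappa\operatorname{Per}(h)/(L\Delta)$. Here $\Delta$ is the spectral spread of the encoding gates, $\operatorname{Per}(h)$ is a weighted, anisotropic area of the decision boundary, and $\kappa=\frac4\pi\int_0^\infty I_0(s)^{-2}\,\mathrm ds\approx1.741$. We construct circuits that attain this bound, constant included, for every rule with finitely many classes and finite perimeter. Continuity of the embedded states in trace distance cannot give even a third of the correct constant.

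---

The label returned by a quantum classifier is random, so predictions are normally obtained by voting over many runs. Recio-Armengol, Eisert and Meyer [1] asked when one run is enough. They call a classifier $\delta$-single-shot if, on average over the data, a run disagrees with the majority label with probability at most $\delta$. For circuits that encode the data $L$ times with generators of spectral spread at most $\Delta$, and for equally likely classes, they proved

$$
L\ \ge\ \frac{2(1-2\delta)}{\Delta\, d_{\rm avg}},\tag{1}
$$

where $d_{\rm avg}$ is an average distance between classes. This bound hardly distinguishes $\delta=10^{-2}$ from $\delta=10^{-9}$, and it comes without a construction. The cost of a nearly deterministic classifier was therefore left open.

In this work, we compute that cost for continuously distributed data. In the limit of large depth it is set by the area of the decision boundary. A fixed rule $h$ with finite, nonzero perimeter can be reproduced in one run with error $\delta\to0$ using

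$$
L=(1+o(1))\,\frac{\kappa\operatorname{Per}(h)}{\Delta\,\delta}\tag{2}
$$

layers, and no fewer. The lower bound applies to the single-shot error itself, which does not refer to true labels. This makes the problem non-convex: a classifier may displace its boundary, or split it into several sheets, if that makes it more deterministic. We prove that neither helps.

The closest earlier results come from quantum sensing. For a one-parameter threshold, Ref. [2] obtains an error inversely proportional to depth, up to logarithms. Ref. [3] observes numerically that the error of a trained one-parameter classifier grows linearly with the number of class boundaries. Ref. [4] expresses the optimal binary classifier for one phase as a semidefinite program. To our knowledge, neither the sharp constant nor the law in several variables was known.

We use three ideas from elsewhere. First, sensor networks estimate a smooth function by locating the parameters roughly and then measuring its linearization, with a precision governed by the $\ell_\infty$ norm of the gradient [5, 6]. Second, the form of our theorem, and its compactness and slicing arguments, follow the $\Gamma$-convergence theory of phase transitions [7]. Third, for a response with only one sign change, our extremal problem reduces to the band-limited minorant of $1/|x|$ in the plane, which is covered by Carneiro and Littmann [8].

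Sections I and II fix the model and the geometry. Section III states the perimeter law. The lower bound is proved in Section IV, and the matching classifiers are built in Section V. Section VI solves one example at every finite depth, and Section VII concludes.

## I. Quantum classifiers and their errors

The data domain is $\mathcal X=(0,1)^d$, and the label set $\mathcal Y$ is finite. The data have a density $p$ that is continuous and strictly positive on $[0,1]^d$.

As in Ref. [1], an *$L$-layer classifier* encodes every coordinate $x_j$ once per layer, through a gate $e^{-ix_jG}$ with $\lambda_{\max}(G)-\lambda_{\min}(G)\le\Delta$. The generators may differ from gate to gate. The finite number of qubits, the data-independent operations and the final POVM $\{\Pi_y\}$ are arbitrary. Our lower bounds allow arbitrary channels between the encoding gates, so they also cover noisy and adaptive circuits. Our constructions are noiseless and unitary.

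Write $\sigma=L\Delta$ and $F_y(x)=\operatorname{Tr}[\Pi_y\rho(x)]$, and let $f(x)\in\operatorname{argmax}_yF_y(x)$ be the majority label. The *single-shot error* and the *error against a rule* $h:\mathcal X\to\mathcal Y$ are

$$
\delta=\int_{\mathcal X}\big(1-\max_yF_y\big)\,p\,\mathrm dx,\qquad
\operatorname{err}(h)=\int_{\mathcal X}\big(1-F_{h(x)}(x)\big)\,p\,\mathrm dx .
$$

The first is the smallest $\delta$ permitted by the Bayesian definition of Ref. [1]. Since $F_{h(x)}(x)\le1/2$ wherever $f\ne h$, we have

$$
\delta\le\operatorname{err}(h),\qquad \mathbb P[f\ne h]\le2\operatorname{err}(h).\tag{3}
$$

### Band limitation

Conjugation by an encoding gate multiplies matrix elements, in the eigenbasis of its generator, by phases $e^{i\omega x_j}$ with $|\omega|\le\Delta$. As a function of one coordinate, $F_y$ is therefore a finite exponential sum with frequencies in $[-\sigma,\sigma]$ [9]. It takes values in $[0,1]$ on the whole real line. In the variable $t=\sigma x_j$, the function $2F_y-1$ thus lies in

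$$
\mathcal B=\{g\text{ entire of exponential type}\le1:\ g(\mathbb R)\subseteq[-1,1]\}.
$$

We use three classical facts [10].

- Every $g\in\mathcal B$ obeys $|g(z)|\le e^{|\operatorname{Im}z|}$. Hence $\mathcal B$ is compact under locally uniform convergence.
- Every $g\in\mathcal B$ obeys $g'^2+g^2\le1$ on $\mathbb R$. Hence $|g^{(k)}|\le1$ for all $k$.
- A nonnegative integrable function of exponential type at most $2$ equals $|B|^2$ on $\mathbb R$, for some $B\in L^2(\mathbb R)$ with spectrum in $[-1,1]$.

## II. Decision boundaries

A measurable rule $h$ has *finite perimeter* if the indicator of each class has bounded variation in $\mathcal X$. Rules whose classes have Lipschitz boundaries are examples.

The *decision boundary* $\Sigma$ is the set of points $w\in\mathcal X$ near which $h$ looks like a half-space rule. Precisely, $w\in\Sigma$ if there are a unit vector $\nu(w)$ and labels $h^+(w)\ne h^-(w)$ such that

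$$
r^{-d}\operatorname{vol}\{x:\ |x-w|\le r,\ h(x)\ne h_w(x)\}\to0\quad(r\to0),\tag{4}
$$

where $h_w(x)=h^\pm(w)$ for $\pm\nu(w)\cdot(x-w)>0$.

**Definition 1 (Perimeter).** If $h$ has finite perimeter, set

$$
\operatorname{Per}(h)=\int_\Sigma p\,\|\nu\|_\infty\,\mathrm d\mathcal H^{d-1},
$$

where $\mathcal H^{d-1}$ is surface measure. Otherwise set $\operatorname{Per}(h)=\infty$.

Rules of finite perimeter have two standard properties [11, Theorems 3.78 and 3.108].

**Rectifiability.** The set $\Sigma$ has finite surface measure. Up to a null set, it is covered by countably many $C^1$ hypersurfaces, with $\nu$ normal to them almost everywhere.

**Slicing.** Fix a unit vector $v$. On almost every line $\ell$ parallel to $v$, the rule $h$ agrees almost everywhere with a step function whose jumps are exactly the points of $\Sigma\cap\ell$. For Borel $\varphi\ge0$,

$$
\int_{v^\perp}\sum_{w\in\Sigma\cap\ell}\varphi(w)\,\mathrm d\ell=\int_\Sigma\varphi\,|\nu\cdot v|\,\mathrm d\mathcal H^{d-1}.\tag{5}
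$$

## III. The perimeter law

With $I_0$ the modified Bessel function, put

$$
\kappa=\frac4\pi\int_0^\infty\frac{\mathrm ds}{I_0(s)^2}\approx1.741 .
$$

**Theorem 2 (Perimeter law).** *Fix $d$, $p$, $\mathcal Y$ and $\Delta>0$ as in Section I. In (a) and (b), consider any sequence of classifiers with depths $L\to\infty$, majority rules $f_L$ and single-shot errors $\delta_L$.*

*(a) If $L\delta_L$ is bounded, a subsequence of $f_L$ converges in probability to a rule of finite perimeter.*

*(b) If $\mathbb P[f_L\ne h]\to0$ for a measurable rule $h$, then*

$$
\liminf_{L\to\infty}\ L\Delta\,\delta_L\ \ge\ \kappa\operatorname{Per}(h).
$$

*(c) For every rule $h$ of finite perimeter there are $L$-layer classifiers with $\mathbb P[f_L\neq h]\to0$ and*

$$
\lim_{L\to\infty}L\Delta\,\delta_L=\lim_{L\to\infty}L\Delta\operatorname{err}_L(h)=\kappa\operatorname{Per}(h).
$$

Let $\operatorname{err}^*_L(h)$ be the infimum of $\operatorname{err}(h)$ over $L$-layer classifiers. Together with Eq. (3), the theorem gives

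$$
\lim_{L\to\infty}L\Delta\operatorname{err}^*_L(h)=\kappa\operatorname{Per}(h)\in[0,\infty]
$$

for every measurable $h$. Since $\operatorname{err}^*_L$ is nonincreasing in $L$, Eq. (2) follows.

The orientation of the boundary matters. For uniform data, the rule $x_1>1/2$ has perimeter $1$. The perimeter of the rule $\sum_jx_j>d/2$ is the density of $\sum_jx_j$ at $d/2$, which behaves as $\sqrt{6/(\pi d)}$. In the small-error limit, the second rule needs fewer layers by a factor of order $\sqrt d$.

### What continuity alone can show

In the derivation of Eq. (1), the circuit enters only through the estimate $\|\rho(x)-\rho(x')\|_1\le\sigma\|x-x'\|_1$. This estimate cannot yield Theorem 2.

To see this, take uniform data in $d=1$ and the states $\cos\frac\theta2|0\rangle+\sin\frac\theta2|1\rangle$, where $\theta$ is $\pi/2+\sigma(x-1/2)$ clipped to $[0,\pi]$. They satisfy the continuity estimate. Measured in the computational basis, they have majority rule $x>1/2$ and, for $\sigma\ge\pi$,

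$$
\sigma\delta=\pi/2-1\approx0.571<\kappa/3 .
$$

For large $L$, no $L$-layer circuit prepares this family. Ruling it out requires the band limitation.

## IV. The lower bound

### The cost of one label change

**Theorem 3 (Optimal transition).** *Every $g\in\mathcal B$ with $g(\pm\infty)=\pm1$ satisfies*

$$
\int_{\mathbb R}(1-|g|)\,\mathrm dt\ \ge\ 2\kappa .
$$

*Equality holds for the function $g_*\in\mathcal B$ defined by*

$$
g_*(2u)=\frac{2u}\pi\int_0^\infty\frac{1-J_0(u)^2/I_0(s)^2}{u^2+s^2}\,\mathrm ds,\tag{6}
$$

*which is odd and nonnegative on $[0,\infty)$.*

The proof is in Appendix A. A quadrature formula handles functions with one sign change. A separate estimate shows that three or more zeros always cost strictly more.

### From lines to surfaces

Write $D_L=1-\max_yF_y$ for the pointwise single-shot error. For every label $y$,

$$
D_L\ge\min\{F_y,1-F_y\}.\tag{7}
$$

**Lemma 4 (One segment).** *Let $\Lambda\subset\mathcal X$ be an open axis-parallel segment on which $f_L\to h$ almost everywhere. If $h$ is not almost everywhere constant on $\Lambda$, then $\liminf\sigma\int_\Lambda D_L\ge\kappa$.*

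*Proof.* Identify $\Lambda$ with an interval. Pass to a subsequence that realizes the lower limit, which we may assume finite, and along which $D_L\to0$ almost everywhere. Choose a label $y$ such that both $\{h=y\}$ and $\{h\ne y\}$ have positive length. Put $g_L(t)=2F_y(t/\sigma)-1$. Then $g_L\in\mathcal B$, and Eq. (7) gives

$$
\int_{\sigma\Lambda}(1-|g_L|)\le2\sigma\int_\Lambda D_L=O(1).\tag{8}
$$

Since $|g_L'|\le1$, the unit neighborhood of a zero contributes at least $1/2$ to the left side. A $2$-separated set of zeros in $\sigma\Lambda$ therefore has bounded size. Along a further subsequence, the zeros fall into a fixed number of clusters of bounded diameter. The distances between these clusters diverge, and their positions divided by $\sigma$ converge.

Choose $s_-,s_+\in\Lambda$, different from these limiting positions, with $g_L(\sigma s_\pm)\to\pm1$. Some cluster between $\sigma s_-$ and $\sigma s_+$ has opposite signs of $g_L$ on its two sides. Translate it to the origin and reflect if necessary.

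By compactness, a subsequence converges to some $g\in\mathcal B$ with $\pm g\ge0$ near $\pm\infty$. Fatou's lemma and Eq. (8) give

$$
\int_{\mathbb R}(1-|g|)\le2\liminf\sigma\int_\Lambda D_L .
$$

The function $1-|g|$ is integrable and Lipschitz, so $g(\pm\infty)=\pm1$. Theorem 3 now applies. ∎

*Proof of Theorem 2(a).* Fix a label $y$ and let $u_L=3F_y^2-2F_y^3$. From $|\partial_jF_y|\le\sigma/2$ and Eq. (7) we obtain $|\partial_ju_L|\le3\sigma D_L$. We also have $|u_L-\mathbf 1_{\{f_L=y\}}|\le3D_L$.

As $p$ is bounded below, $u_L$ is bounded in $W^{1,1}(\mathcal X)$. A subsequence therefore converges in $L^1$ to a function of bounded variation. The indicators $\mathbf 1_{\{f_L=y\}}$ have the same limit. Repeating this for every label proves the claim. ∎

*Proof of Theorem 2(b).* Pass to a subsequence that realizes the lower limit, again assumed finite, and along which $f_L\to h$ almost everywhere. By part (a), $h$ has finite perimeter.

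Fix a coordinate $j$ and an open set $U\subseteq\mathcal X$. On almost every line $\ell$ in direction $j$, Lemma 4 applies to disjoint short segments around the points of $\Sigma\cap\ell\cap U$. Shrinking the segments and using the continuity of $p$ gives

$$
\liminf\sigma\int_{\ell\cap U}D_L\,p\ \ge\ \kappa\sum_{w\in\Sigma\cap\ell\cap U}p(w).
$$

Fatou's lemma and Eq. (5) turn this into

$$
\liminf\sigma\int_UD_L\,p\ \ge\ \kappa\int_{\Sigma\cap U}p\,|\nu_j|\,\mathrm d\mathcal H^{d-1}.\tag{9}
$$

Split $\Sigma$ into disjoint Borel sets $\Sigma_1,\dots,\Sigma_d$ with $|\nu_j|=\|\nu\|_\infty$ on $\Sigma_j$. Compact subsets of these sets have disjoint open neighborhoods $U_j$. Add Eq. (9) over the pairs $(j,U_j)$, and let the compact subsets exhaust the $\Sigma_j$ in measure. ∎

## V. Classifiers that attain the bound

The construction uses two subroutines, both proved in Appendix B. The first is phase estimation with rapidly decaying tails.

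**Lemma 5 (Locating the input).** *With $n$ layers and classical randomness, one can produce an estimate $z\in[0,1]^d$ whose density given $x$ is at most $k_n(z-x)$, where*

$$
k_n(a)=\prod_{j=1}^d\frac{Cn}{(1+n|a_j|)^4}
$$

*and $C$ depends only on $\Delta$.*

The second runs the profile $g_*$ across any hyperplane.

**Lemma 6 (Half-space test).** *For every point $w$ and unit vector $\nu$ there is an $L'$-layer circuit with outcomes $\pm$ such that*

$$
\mathbb P[\pm]=\frac12\pm\frac12\,g_*\!\left(L'\Delta\,\frac{\nu\cdot(x-w)}{\|\nu\|_\infty}\right)+o(1).
$$

*For every fixed $R$, the remainder tends to zero as $L'\to\infty$, uniformly in $w$, $\nu$ and $|x-w|\le R/L'$.*

Now fix $\varepsilon,\eta\in(0,1)$ and $R>1$. By rectifiability, Egorov's theorem and inner regularity, there are finitely many disjoint compact sets $A_i\subseteq\Sigma$, with union $A$, such that:

- $\mathcal H^{d-1}(\Sigma\setminus A)<\eta$.
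- The convergence in Eq. (4) is uniform on $A$.
- For each $i$ there is a coordinate $j$ with $|\nu_j|=\|\nu\|_\infty$ on $A_i$. Moreover, $A_i$ lies in a $C^1$ graph $x_j=\gamma_i(x')$ with normal $\pm\nu$, where $x'$ denotes the other coordinates.

The classifier proceeds as follows.

1. Use $n=\lceil\varepsilon L\rceil$ layers to obtain an estimate $z$.
2. If $\operatorname{dist}(z,A)>R/L$, output $h(z)$.
3. Otherwise, let $w$ be a measurably chosen point of $A$ nearest to $z$. Spend the remaining $L'=L-n$ layers on the half-space test for $(w,\nu(w))$, and output $h^\pm(w)$ according to its outcome.

Appendix C shows that

$$
\limsup_{L\to\infty}L\Delta\operatorname{err}_L(h)\le\frac{\kappa\operatorname{Per}(h)}{1-\varepsilon}+\frac{C\eta}\varepsilon+\frac{C_A}{\varepsilon^3R^2}.\tag{10}
$$

Here $C$ is independent of $\varepsilon$, $\eta$ and $R$, and $C_A$ is independent of $\varepsilon$ and $R$.

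*Proof of Theorem 2(c).* Some value of the classical randomness does at least as well as the average, and we fix it. Then $z$ takes finitely many values. Deferring its measurement gives a unitary circuit in which only data-independent gates are controlled on $z$.

In Eq. (10), let $R\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. This gives $\limsup L\Delta\operatorname{err}^*_L(h)\le\kappa\operatorname{Per}(h)$. Choose classifiers within $L^{-2}$ of the infimum. Eq. (3) and part (b) complete the proof. ∎

## VI. An exact solution at every depth

One example can be solved without taking a limit. The proof uses the classical link between Gaussian quadrature and one-sided approximation [12].

**Proposition 7 (Half of a period).** *Let $d=1$, let the data be uniform, and let $h$ be the indicator of $(1/4,3/4)$. Suppose every encoding generator is $\pi Z$, so that $\Delta=2\pi$. Let $c_k$ and $w_k$ be the nodes and weights of the Gauss–Legendre rule with $n=\lceil L/2\rceil$ points. The smallest error against $h$ with $L$ layers is*

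$$
e_L=\frac12-\frac1{2\pi}\sum_{k=1}^n\frac{w_k}{\sqrt{1-c_k^2}} .
$$

*Proof.* Put $\theta=2\pi(x-1/4)$. The attainable responses $g=2F_1-1$ are exactly the real trigonometric polynomials in $\theta$ of degree at most $L$ with $|g|\le1$ [4, 13]. The odd part of $g$ is $\sin\theta\,q(\cos\theta)$, where $\deg q\le2n-1$ and $q(c)\le(1-c^2)^{-1/2}$. Hence

$$
\operatorname{err}(h)=\frac12-\frac1{2\pi}\int_{-1}^1q(c)\,\mathrm dc=\frac12-\frac1{2\pi}\sum_kw_kq(c_k)\ge e_L .
$$

For equality, let $P_n$ be the Legendre polynomial and take $g=\sin\theta\,q(\cos\theta)$ with

$$
q(c)=\frac2\pi\int_0^\infty\frac{1-P_n(c)^2/P_n(\sqrt{1+s^2})^2}{1+s^2-c^2}\,\mathrm ds .
$$

This is a polynomial of degree $2n-2\le L-1$. On $(-1,1)$ it lies between $0$ and $(1-c^2)^{-1/2}$, and it reaches the upper value at every $c_k$. ∎

Here $\operatorname{Per}(h)=2$, so the perimeter law reads $\kappa/(\pi L)$. For $L=1,3,5$ one finds $\pi(L+2)e_L\approx1.712,\ 1.730,\ 1.736$. These values are already close to $\kappa$.

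## VII. Conclusion

For a fixed rule and continuously distributed data, the optimal single-shot error is asymptotically $\kappa\operatorname{Per}(h)/(L\Delta)$. In the small-error limit, this determines how far the depth bound of Ref. [1] can be improved. Part (a) of Theorem 2 adds that an error of order $1/L$ forces every limiting rule to have finite perimeter, however many qubits and parameters the model has.

The theorem counts encoding layers only. It does not bound the number of other gates or provide a training procedure. It is also not uniform over rules that change with $L$. For example, the response $\sin^2(\sigma x/2)$ changes label on the scale $1/\sigma$ and pays only $(\pi/2-1)/\sigma$ per change. It remains open what replaces the law when the dimension grows with the depth, and what the optimal error is under a fixed noise rate.

## Appendix A: Proof of Theorem 3

### The profile

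The integrand in Eq. (6) is entire in $u$, because $J_0(\pm is)=I_0(s)$. Its numerator is bounded by $1+e^{2|u|}$. Let $|u|\le r$. For $s\ge r+1$ we use $|u^2+s^2|\ge(s-r)^2$. For $s\le r+1$ we use the maximum principle on the circle of radius $r+2$, where $|u^2+s^2|\ge1$. The integral is then at most $(r+2)(1+e^{2r+4})$ in modulus. Thus $g_*$ is odd, entire and of type at most $1$.

For $u>0$,

$$
1-g_*(2u)=\frac2\pi\int_0^\infty\frac{u\,J_0(u)^2}{(u^2+s^2)\,I_0(s)^2}\,\mathrm ds\in[0,1],
$$

since $|J_0(u)|\le1\le I_0(s)$. So $g_*\in\mathcal B$ and $g_*(\pm\infty)=\pm1$. Moreover, $g_*(2j_k)=1$ at the positive zeros $j_k$ of $J_0$.

We use the standard identities

$$
\int_0^\infty\frac{uJ_0(u)^2}{u^2+s^2}\,\mathrm du=I_0(s)K_0(s),\qquad \Big(\frac{K_0}{I_0}\Big)'=-\frac1{sI_0^2}.
$$

Together with an integration by parts, they give

$$
\int_0^\infty(1-g_*)\,\mathrm dt=\frac4\pi\int_0^\infty\frac{K_0}{I_0}\,\mathrm ds=\kappa .
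$$

This proves the equality case.

We also need a numerical upper bound on $\kappa$. We have $I_0(s)^2=\sum_km_ks^{2k}/(2k)!$ with $m_k=4^{-k}\binom{2k}k^2$. Here $m_1=1$, and $m_{k+1}/m_k=\big(\frac{2k+1}{k+1}\big)^2\ge\frac94$ for $k\ge1$. Hence $I_0(s)^2\ge(5+4\cosh\frac{3s}2)/9$. The reciprocal of the right side integrates to $2\ln2$ over $(0,\infty)$, so

$$
4\kappa\le\frac{32\ln2}\pi<7.061.\tag{A1}
$$

Now let $g$ be as in the theorem. We may assume that $E=\int(1-|g|)$ is finite.

### At most two distinct real zeros

In this case $g$ changes sign exactly once, say at the origin. If $g_o$ is its odd part, then $E=2\int_0^\infty(1-g_o)$.

The Bessel quadrature formula [14] states that

$$
\int_0^\infty u\,\varphi(u)\,\mathrm du=\sum_{k\ge1}\frac{2\,\varphi(j_k)}{J_1(j_k)^2}
$$

for every even entire $\varphi$ of type at most $2$ with $u\varphi\in L^1(0,\infty)$. Apply it to $\varphi(u)=(g_*(2u)-g_o(2u))/u$. Every $\varphi(j_k)$ is nonnegative, because $g_*(2j_k)=1$. Thus $\int_0^\infty(g_*-g_o)\ge0$, which is $E\ge2\kappa$.

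### At least three distinct real zeros

Let $a<b<c$ be zeros, and put $\lambda=c-a$. Split the cost as

$$
2E=S+Q,\qquad S=\int(1-g^2),\qquad Q=\int(1-|g|)^2 .
$$

By Eq. (A1), it suffices to show that $S+Q>7.061$.

*A bound for $S$.* Write $1-g^2=|B|^2$, where $B$ has spectrum in $[-1,1]$ and $\|B\|_2^2=S$. The reproducing kernel for such functions is $\operatorname{sinc}(s-t)/\pi$, where $\operatorname{sinc}t=\sin t/t$. The largest eigenvalue of the Gram matrix of two kernels gives

$$
2-g(s)^2-g(t)^2\le\frac S\pi\big(1+|\operatorname{sinc}(s-t)|\big).\tag{A2}
$$

*A bound for $Q$.* For $0<r<1$, let $\mu(r)$ be the length of $\{|g|<r\}$. Then

$$
Q=\int_0^12(1-r)\,\mu(r)\,\mathrm dr .
$$

Each component of this set is a bounded interval with $|g|=r$ at both ends. Suppose a component contains $k\ge1$ of the points $a,b,c$, which we call $t_1,\dots,t_k$. The interpolation remainder and $|g^{(k)}|\le1$ give $|g(t)|\le\prod_i|t-t_i|/k!$.

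Multiply these estimates at the two ends and apply the arithmetic–geometric mean inequality. The component then has length at least $2(k!\,r)^{1/k}$, that is,

$$
2r,\qquad2\sqrt{2r},\qquad2(6r)^{1/3}\qquad\text{for }k=1,2,3.\tag{A3}
$$

For $k=3$ its length is also at least $\lambda+2r$, since $|g'|\le1$.

**Case $\lambda\ge\pi$.** Here $|\operatorname{sinc}\lambda|<0.218$. Indeed, the local maxima of $|\operatorname{sinc}t|$ beyond $\pi$ satisfy $\tan t=t$, so they lie at $t>4.49$ and have height $(1+t^2)^{-1/2}$. Eq. (A2) at $a$ and $c$ gives

$$
S\ge2\pi/1.218>5.158 .
$$

Since $\lambda>2\sqrt2$, every distribution of the three zeros among components gives $\mu(r)\ge2r+\min\{4r,2\sqrt{2r}\}$. Integrating,

$$
Q\ge\frac{6+16\sqrt2}{15}>1.908 .
$$

Hence $S+Q>7.066$.

**Case $\lambda\le\pi$.** Let $r_0=\sqrt2/3$. For $r\le r_0$, each length in Eq. (A3) is at least $2kr$. Thus $\mu(r)\ge6\min\{r,r_0\}$, and

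$$
Q\ge2-2(1-r_0)^3>1.704 .
$$

Next, $g'^2\le1-g^2$ gives $\|g'\|_2^2\le S$. The spectrum of $g'$ lies in $[-1,1]$, so Cauchy–Schwarz yields

$$
\|g'''\|_\infty^2\le\frac{\|g'\|_2^2}{2\pi}\int_{-1}^1\omega^4\,\mathrm d\omega\le\frac S{5\pi}.
$$

Translate so that $a=-c$, and put $\alpha=\pi^2/4$. Then $b^2\le c^2\le\alpha$. The interpolation remainder at $a,b,c$ gives

$$
g(\tfrac\pi2)^2+g(-\tfrac\pi2)^2\le\frac S{5\pi}\cdot\frac{2(\alpha-c^2)^2(\alpha+b^2)}{36}\le\frac S{5\pi}\cdot\frac{\alpha^3}{18}=\frac S\pi\cdot\frac{\pi^6}{5760}.
$$

Insert this into Eq. (A2) at $\pm\pi/2$, where the sinc term vanishes. We obtain

$$
S\ge\frac{2\pi}{1+\pi^6/5760}>5.384 .
$$

Hence $S+Q>7.088$. In both cases $E>2\kappa$. ∎

## Appendix B: The two subroutines

*Proof of Lemma 5.* We treat the coordinates independently and in parallel. Put $\omega=\min\{\Delta,1\}$ and $m=\lfloor n/2\rfloor+1$. Let $(\beta_k)_{k=0}^n$ be the normalized coefficient vector of $(1+\zeta+\dots+\zeta^{m-1})^2$. Before normalization, its squared norm is $m(2m^2+1)/3$.

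Prepare $\sum_k\beta_k|k\rangle$. In layer $t$, compute the bit $[k\ge t]$, apply $e^{i\omega x_j|1\rangle\langle1|}$ to it, and uncompute it. After $n$ layers the state is $\sum_k\beta_ke^{ik\omega x_j}|k\rangle$.

Measure in a Fourier basis shifted by a uniformly random angle. The outcome $\phi\in[-\pi,\pi)$ has the Jackson kernel as its density:

$$
\frac1{2\pi}\Big|\sum_k\beta_ke^{ik(\omega x_j-\phi)}\Big|^2\le\frac{Cn}{(1+n|\phi-\omega x_j|)^4}.
$$

The inequality uses $|\phi-\omega x_j|\le\pi+1<2\pi$.

Finally, set $z_j=\operatorname{dist}(\phi/\omega,2\mathbb Z)$. This folding has slopes $\pm1$ and fixes $[0,1]$, so it does not increase the distance to $x_j$. On the range of $\phi/\omega$, its number of preimages is bounded in terms of $\omega$. The claimed density bound follows. ∎

*Proof of Lemma 6.* Let $M=\lfloor\sqrt{L'}\rfloor$, and form Levitan's periodization

$$
T(\theta)=\sum_{k\in\mathbb Z}g_*\big((M-1)(\theta+2\pi k)\big)\operatorname{sinc}^2\!\Big(\frac{\theta+2\pi k}2\Big).
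$$

The function being periodized is integrable and of type at most $M$. So $T$ is a trigonometric polynomial of degree at most $M$. The sinc weights sum to one, so $|T|\le1$. Since $g_*$ is $1$-Lipschitz, we also have $T(\theta)=g_*(M\theta)+O(|\theta|)$, uniformly in $M$.

Every trigonometric polynomial of degree at most $M$ with values in $[0,1]$ is an outcome probability of a one-qubit circuit with $M$ uses of $\operatorname{diag}(1,e^{i\theta})$. This follows from Fejér–Riesz factorization and generalized quantum signal processing [13]; see [4, Theorem 1]. We apply it to $(1+T)/2$.

Round $M\nu/\|\nu\|_\infty$ to an integer vector $v$, so that $\|v\|_\infty\le M$, and take $\theta=\Delta\,v\cdot(x-w)$. Up to a global phase, $M$ layers implement $\operatorname{diag}(1,e^{i\theta})$ as follows. Swap the work qubit into $|v_j|$ of the $M$ gates $e^{i\Delta x_j|1\rangle\langle1|}$, conjugating by Pauli $X$ if $v_j<0$. The other encoding gates act on idle qubits, and the offset $w$ is a fixed phase gate. The whole test takes $M^2\le L'$ layers.

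For $|x-w|\le R/L'$, we have $\theta=O(1/M)$ and

$$
M\theta=L'\Delta\,\frac{\nu\cdot(x-w)}{\|\nu\|_\infty}+O(1/M).
$$

The constants depend only on $d$, $\Delta$ and $R$. ∎

## Appendix C: Proof of the error estimate (10)

Put $r=R/L$, and let $A^r$ be the $r$-neighborhood of $A$. Since $A$ is a finite union of compact pieces of $C^1$ graphs, $\operatorname{vol}(A^{2r})\le C_Ar$ for large $L$. As $nr\ge\varepsilon R$, the kernel of Lemma 5 satisfies

$$
\int|a|\,k_n\le\frac Cn,\qquad\int_{|a|>r}k_n\le\frac C{(\varepsilon R)^3},\qquad\int_{|a|>r}|a|\,k_n\le\frac C{n(\varepsilon R)^2}.
$$

We divide the error into four contributions. All $o(\cdot)$ terms refer to $L\to\infty$ with $\varepsilon$, $A$ and $R$ fixed.

**1. The estimate is far from $A$.** For a displacement $a=z-x$, let

$$
X_a=\{x\in\mathcal X:\ x+a\in\mathcal X\setminus A^r,\ h(x+a)\ne h(x)\}.
$$

By slicing in direction $a$, the segment from $x$ to $x+a$ meets $\Sigma$ for almost every $x\in X_a$. If $|a|\le r$, this segment misses $A$. Eq. (5) therefore gives $\operatorname{vol}(X_a)\le|a|\eta$ for $|a|\le r$, and $\operatorname{vol}(X_a)\le|a|\,\mathcal H^{d-1}(\Sigma)$ for all $a$. The contribution to the error is at most

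$$
\|p\|_\infty\int k_n(a)\operatorname{vol}(X_a)\,\mathrm da\le\frac C{\varepsilon L}\Big(\eta+\frac1{(\varepsilon R)^2}\Big).
$$

**2. The estimate is near $A$ but inaccurate.** The event that $z\in A^r$ and $|x-z|>r$ has probability at most

$$
\|p\|_\infty\operatorname{vol}(A^r)\int_{|a|>r}k_n\le\frac{C_A}{L\,\varepsilon^3R^2}.
$$

**3. The local half-space rule is wrong.** Suppose $z\in A^r$ and $|x-z|\le r$, so that $|x-w|\le2r$. For each such $z$, the points $x$ with $h(x)\ne h_w(x)$ have volume $o(L^{-d})$. This holds uniformly in $z$, because Eq. (4) is uniform on $A$. Since $k_n=O(L^d)$ and $\operatorname{vol}(A^r)=O(1/L)$, the contribution is $o(1/L)$.

**4. The half-space test fails.** In the remaining case, $w\in A_i$ for some $i$, $|x-w|\le2r$ and $h(x)=h_w(x)$. Put $\psi=(1-|g_*|)/2$. This function is even and Lipschitz, and its integral is $\kappa$. Since $g_*$ has the sign of its argument, Lemma 6 gives the failure probability

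$$
\psi\!\left(L'\Delta\,\frac{\nu(w)\cdot(x-w)}{\|\nu(w)\|_\infty}\right)+o(1).
$$

The set $A_i$ lies in a graph $x_j=\gamma_i(x')$ with $|\nu_j|=\|\nu\|_\infty$. Therefore, uniformly in $w\in A_i$,

$$
\pm\frac{\nu(w)\cdot(x-w)}{\|\nu(w)\|_\infty}=x_j-w_j-\nabla\gamma_i(w')\cdot(x'-w')=x_j-\gamma_i(x')+o(1/L).
$$

The failure probability is thus $\psi\big(L'\Delta(x_j-\gamma_i(x'))\big)+o(1)$, and its leading term does not depend on $z$.

We integrate first over $z$, whose conditional probability is at most one, and then over $x\in A_i^{2r}$. The remainder contributes $o(1/L)$. The integral of the leading term over $x_j$ is at most $\kappa/(L'\Delta)$. The projections of $A_i^{2r}$ onto the coordinates $x'$ decrease to the compact projection $A_i'$ of $A_i$. By continuity of $p$, the contribution of $A_i$ is at most

$$
\frac\kappa{L'\Delta}\int_{A_i'}p\big(x',\gamma_i(x')\big)\,\mathrm dx'+o(1/L)=\frac\kappa{L'\Delta}\int_{A_i}p\,\|\nu\|_\infty\,\mathrm d\mathcal H^{d-1}+o(1/L).
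$$

Summing over $i$ gives at most $\kappa\operatorname{Per}(h)/(L'\Delta)+o(1/L)$. Adding the four contributions and using $L'/L\to1-\varepsilon$ proves Eq. (10). ∎
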